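\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mQ}{\mathcal{Q}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Nearly First-Order Continuous Limit for Bayesian Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a logarithm, how accurately a Hamilton--Jacobi--Bellman (HJB) equation describes a Bayesian bandit with horizon $n$. We allow any number of arms, exponential family rewards, and correlated priors. When the rewards have no skewness, the rescaled optimal value is within $O(\log n/n)$ of the limit derived formally by Zhu, Izzo and Ying. For skewed rewards that limit can be off by order $n^{-1/2}$, and we give a corrected HJB equation that restores the rate $\log n/n$. A Bernoulli example has error at least of order $1/n$. The approximation also holds policy by policy: every bandit policy is matched by a control, and conversely, with the same expected allocation up to $O(\log n/n)$ in all bounded environments at once. No smoothness of the HJB solution is assumed.
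\end{abstract}

\section{Introduction}

The Bayesian treatment of bandit problems goes back to \citet{Th}. An optimal policy can be found by backward induction, but the number of states grows quickly with the horizon. This has long motivated replacing the rewards by Brownian motions \citep{CR}.

For $K$ arms, \citet{ZIY} derived by a formal Taylor expansion that the rescaled optimal value converges to the solution of an HJB equation. They proposed to solve this equation in place of the bandit problem, at a cost independent of the horizon $n$. The usefulness of this proposal depends on the size of the error.

The obstacle to a good error bound is that the equation is degenerate. Each arm diffuses in only one of the $2K$ state variables, and the solution is not known to have the derivatives that the Taylor expansion needs. Mollifying the solution in the usual way loses a power of $n$.

In this paper we lose only a logarithm. We work in the diffusive scaling, where cumulative rewards are divided by $\sqrt n$. The results are the following.
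\begin{itemize}
\item For rewards without skewness, which include the Bernoulli, normal and linear bandits of \citet{ZIY}, the optimal value converges at the rate $K^2\log n/n$. The dependence on $n$ is optimal up to the logarithm. Their finite difference scheme converges at the same rate.
\item For skewed rewards, the same rate holds once $\partial_{s_k}$ is replaced by $\partial_{s_k}-\frac{\kappa_k}{3\sqrt n}\partial_t$ in the HJB equation, where $\kappa_k$ is the skewness of arm $k$. Some correction is necessary.
\item Both statements follow from one that involves no prior: the bandit and the control problem have the same attainable expected allocations, as functions of the environment, up to the same error. Hence frequentist and minimax regrets are approximated too.
\end{itemize}

The closest earlier result is due to \citet{Ad}, who proves that the minimal Bayes risk is asymptotically characterized by a PDE, for parametric and nonparametric rewards. Diffusion limits of particular policies are given by \citet{KW} and \citet{FG}, and expansions for batched bandits by \citet{PY}. \citet{KK} obtain non-asymptotic bounds for the symmetric two-armed Bernoulli bandit, where the PDE is linear and explicitly solvable. For general degenerate control problems, the method of \citet{Kr} gives order $1/4$ in the time step \citep{JPR}. \citet{ABC} construct correction terms for controlled jump processes under smoothness assumptions on the limiting equations. For one-dimensional optimal stopping, \citet{La} obtains the rate $(\log n)^\alpha/n$ for the American put, using regularity of the free boundary. We know of no earlier rate close to $1/n$ for general multi-armed bandits.

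\section{Bayesian Bandits}

Let $n\ge2$ and $h=n^{-1/2}$. There are $K$ arms and $\ell\le n$ rounds, and we put $T=\ell/n$. Allowing $\ell<n$ covers a bandit that has already been played for some time.

Arm $k$ has a \emph{base law} $\nu_k$ with mean $0$, variance $1$ and third moment $\kappa_k$. We assume that for some $c_0>0$,
\begin{equation}\label{eq:tail}
\int e^{c_0|\xi|}\,\nu_k(d\xi)\le2,\qquad 1\le k\le K.
\end{equation}
Unless stated otherwise, $C$ and $n_0$ denote constants that depend only on $c_0$. Let $\psi_k(a)=\log\int e^{a\xi}\nu_k(d\xi)$. In the environment $m\in\R^K$, the rewards of arm $k$ are independent with law
\[
e^{a_k\xi-\psi_k(a_k)}\,\nu_k(d\xi),\qquad\text{where }a_k=a_k(m)\text{ solves }\psi_k'(a_k)=hm_k .
\]
Thus arm $k$ has mean $m_k/\sqrt n$. The environment class $\mE_n$ consists of the $m$ for which these laws exist. We write $R(m)=1+|m|_\infty$.

After an affine change of the rewards, this model includes normal, Bernoulli, Poisson and exponential arms whose means are near a common value. For Bernoulli arms with success probabilities near $p_0$, the skewness is $(1-2p_0)/\sqrt{p_0(1-p_0)}$.

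A policy chooses each arm, possibly at random, from the preceding history. If it pulls arm $k$ a total of $N_k$ times, its \emph{profile} is the function
\[
p(m)=\frac1n\big(\E_mN_1,\dots,\E_mN_K\big),\qquad m\in\mE_n .
\]
The expected cumulative reward divided by $\sqrt n$ is $m\cdot p(m)$. For a prior $\rho$ on $\mE_n$, the rescaled optimal value is therefore
\[
V_n(\rho,T)=\sup_{\text{policies}}\int m\cdot p(m)\,\rho(dm).
\]
The prior need not be a product measure and need not have a density. A linear bandit corresponds to a prior on a subspace, and a known arm to a deterministic coordinate.

\section{Continuous Limits of Bayesian Bandits}

In our normalization, the limiting equation of \citet{ZIY} is
\begin{equation}\label{eq:hjb}
\partial_tv+\max_k\Big\{\partial_{q_k}v+\hat\mu_k\,\partial_{s_k}v+\tfrac12\partial_{s_k}^2v+\hat\mu_k\Big\}=0,\qquad v|_{t=1}=0 .
\end{equation}
Here $s_k$ and $q_k$ are the rescaled cumulative reward and number of pulls of arm $k$, and $\hat\mu_k(s,q)$ is its posterior mean. As in that paper, $v$ is the value function of the associated control problem, which we define in Section~\ref{sec:control}. Write $v^0(\rho,T)$ for its value at $t=1-T$, $s=q=0$.

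\subsection{An illustrative example}

Take two arms with opposite means, and let $\nu_2$ be the reflection of $\nu_1$. Both arms then carry the same information, so the values can be computed. This shows what rate one can hope for.

\begin{proposition}\label{prop:ex}
For every sufficiently small fixed $\Delta>0$, the following hold for suitable priors $\rho$ on the two environments $\pm(\Delta,-\Delta)$. The priors do not depend on $n$.
\begin{itemize}
\item[(a)] If $\nu_1$ is uniform on $\{-1,1\}$, then $\liminf_{n\to\infty}n\,\big(v^0(\rho,1)-V_n(\rho,1)\big)>0$.
\item[(b)] If $\kappa_1\ne0$, then $\sqrt n\,\big(v^0(\rho,1)-V_n(\rho,1)\big)$ has a nonzero limit.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:ex}. So $1/n$ is the best possible general rate, and \eqref{eq:hjb} cannot reach it for skewed rewards.

\subsection{The corrected HJB equation and its control problem}\label{sec:control}

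Set $\eps_k=\kappa_k/(3\sqrt n)$ and $D_k=\partial_{s_k}-\eps_k\partial_t$. The corrected equation, posed for $t<1$, is
\begin{equation}\label{eq:chjb}
\partial_tv+\max_k\Big\{\partial_{q_k}v+\hat\mu_k\,D_kv+\tfrac12D_k^2v+\hat\mu_k\Big\}=0,\qquad v|_{t=1}=0 .
\end{equation}
A direct Taylor expansion would add third derivatives to \eqref{eq:hjb}. Equation \eqref{eq:chjb} is still of second order, and it still comes from a control problem: the rewards are Brownian, but the clock is slightly correlated with them. The constant $\kappa/3$ is familiar from corrected diffusion approximations for random walks \citep{Si}.

We use the weak formulation. A \emph{control} is a filtered probability space with a $K$-dimensional Brownian motion $B$ and a progressively measurable process $\pi(\tau)$, $\tau\ge0$, in the probability simplex. Define
\[
s_k(\tau)=\int_0^\tau\!\sqrt{\pi_k}\,dB_k,\qquad q_k(\tau)=\int_0^\tau\!\pi_k\,d\tau',\qquad t_k=q_k-\eps_ks_k,\qquad
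\zeta=\inf\Big\{\tau:\sum_kt_k(\tau)=T\Big\}.
\]
Given $m$, let $\theta_k=m_k/(1+\eps_km_k)$ if $|\eps_km_k|\le\frac12$, and $\theta_k=0$ otherwise. Let $\P_m$ have the density process
\[
\Lambda^m_\tau=\exp\sum_k\Big(\theta_ks_k(\tau)-\tfrac12\theta_k^2q_k(\tau)\Big).
\]
Under $\P_m$, the drift of $s_k$ is $\theta_k\pi_k$ and that of $t_k$ is $(1-\eps_k\theta_k)\pi_k$, where $1-\eps_k\theta_k\in[\frac23,2]$. Optional stopping gives $\E_m(\zeta\wedge\tau)\le\frac32$ for all $\tau$. Hence $\E\Lambda^m_\zeta=1$, the measure $\P_m$ is defined on $\mathcal F_\zeta$, and $\E_m\zeta\le\frac32$. The profile of the control and the optimal value are
\[
\hat p_k(m)=\E_mt_k(\zeta)=(1-\eps_k\theta_k)\,\E_mq_k(\zeta),\qquad
v^\eps(\rho,T)=\sup_{\text{controls}}\int\E_m\big[\theta\cdot q(\zeta)\big]\,\rho(dm).
\]

Let $\hat\mu_k(s,q)=\int\theta_k\Lambda^m\,d\rho\big/\int\Lambda^m\,d\rho$. Under the mixture $\int\P_m\,\rho(dm)$, the drift of $s_k$ is $\hat\mu_k\pi_k$, and the objective is $\E\int_0^\zeta\hat\mu\cdot\pi\,d\tau$. With $t=1-T+\sum_kt_k$, the dynamic programming equation of this problem is \eqref{eq:chjb}. For $\eps=0$ we have $\theta=m$ and $\zeta=T$, and we recover the control problem of \eqref{eq:hjb}. All statements below concern these value functions.

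\subsection{Rate of convergence}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:tail}. For every policy there is a control, and for every control there is a policy, such that their profiles satisfy
\begin{equation}\label{eq:main}
|p(m)-\hat p(m)|_1\le CK^2R(m)^8\,\frac{\log n}{n}\qquad\text{for all }m\in\mE_n .
\end{equation}
\end{theorem}

The proof is given in Section~\ref{sec:proof}.

\begin{corollary}\label{cor:value}
For every prior $\rho$ on $\mE_n$ with a finite ninth moment,
\[
|V_n(\rho,T)-v^\eps(\rho,T)|\le CK^2\,\frac{\log n}{n}\int R^9\,d\rho .
\]
If all $\kappa_k=0$, this is a bound for the uncorrected equation \eqref{eq:hjb}. Moreover, for bounded $\Theta\subset\mE_n$, the minimax regrets $\inf_p\sup_{m\in\Theta}\{T\max_km_k-m\cdot p(m)\}$ over profiles of policies and over profiles of controls differ by at most $CK^2n^{-1}\log n\,\sup_\Theta R^9$.
\end{corollary}

In the original units, the optimal total reward over all $n$ rounds is thus determined up to $O(\log n/\sqrt n)$, which tends to zero.

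\subsection{Three common bandits}

The normal and linear bandits of \citet{ZIY} have a normal base law and a Gaussian prior on $m$, so Corollary~\ref{cor:value} applies with $\eps=0$. Their Bernoulli bandit has a Beta prior, while its limit has a Gaussian one. This difference does not affect the rate.

\begin{corollary}\label{cor:beta}
Fix $\hat\alpha_k\in\R$, $\hat\beta_k>0$ and $S<\infty$. Let $v$ be the value function of \eqref{eq:hjb} with $\hat\mu_k=(\hat\alpha_k+s_k)/(\hat\beta_k+q_k)$. Consider rewards $\pm1$ and independent $\mathrm{Beta}(\alpha_k,\beta_k)$ priors with $\alpha_k-\beta_k=\hat\alpha_k\sqrt n$ and $\alpha_k+\beta_k=\hat\beta_kn$. Let $w^i$ be the optimal expected reward from round $i$ on. Then
\[
n^{-1/2}w^{nt+1}(\sqrt n\,s,nq)-v(t,s,q)=O(\log n/n),
\]
uniformly over reachable states with $|s|_\infty\le S$. The constant depends on $K,S,\hat\alpha,\hat\beta$.
\end{corollary}

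Both corollaries are proved in Appendix~\ref{app:cor}. \citet[Section~5.2]{ZIY} observe that their finite difference scheme, with $\delta_t=\delta_q=1/N$ and $\delta_s=N^{-1/2}$, is the backward induction of this bandit with horizon $N$. So the scheme, without a cutoff in $s$, has error $O(\log N/N)$ at these states. Up to the logarithm, this proves for this equation the first-order accuracy that they state without proof.

\begin{remark}
The theorem in Section~5.1 of \citet{ZIY} asserts that the greedy control is optimal for this drift, with or without diffusion. With diffusion this fails, so $v$ is not given by that explicit solution. Let $m_1\sim N(-0.1,1)$ and $m_2\sim N(0,1/\hat\beta_2)$ be independent. By Doob's inequality, the greedy control leaves arm $2$ with probability at most $100/\hat\beta_2$, so its value tends to $0$ as $\hat\beta_2\to\infty$. Now play arm $1$ until $t=\frac12$, and keep it exactly when its posterior mean is positive. That mean has law $N(-0.1,\frac13)$, so this control earns at least $-0.05+\frac12((6\pi)^{-1/2}-0.1)>0.01$.
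\end{remark}

\section{From Bandits to the Control Problem}\label{sec:proof}

Let $\mQ_n=\{m:|m|_\infty\le n^{1/4}\}$. For $n\ge n_0$, this cube lies in $\mE_n$ and $|\eps_km_k|\le\frac12$ on it. We first change the reward laws, and then embed the resulting bandit in Brownian motion.

\subsection{Replacing one arm}

\begin{proposition}\label{prop:three}
Let $n\ge n_0$. Consider two bandits that satisfy \eqref{eq:tail} and differ only in the base law of one arm. Suppose that these two laws have the same third moment. For every profile $\tilde p$ of the second bandit there is a profile $p$ of the first with
\[
|p(m)-\tilde p(m)|_1\le CKR(m)^8\,\frac{\log n}n\qquad\text{for all }m\in\mQ_n .
\]
\end{proposition}

This is the main step, and it is proved in Appendix~\ref{app:three}. A minimax argument, as in the comparison of experiments \citep{LC}, reduces it to an inequality between Bayes values. Following \citet{Kr}, we mollify the value function of one bandit and evaluate it along a policy of the other. We mollify almost at the scale of a single pull, and show that the error per pull is bounded above by the second derivative with respect to the number of pulls.

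We have no useful pointwise bound for this derivative. The new idea is to let the size $\lambda$ of the steps vary. After $j$ pulls, a change of $\lambda$ moves the pull count by a multiple of $j$. The troublesome term is therefore at most a multiple of $j^{-2}\partial_\lambda^2$ of the quantity being estimated, plus $O(1/(nj))$. This is a forward parabolic inequality in $(j,\lambda)$, and the maximum principle gives $\log n/n$. Bounds on second derivatives averaged along trajectories also drive the logarithmic rates of \citet{La} and \citet{CD}, who obtain them from free boundary estimates and from uniform convexity of the Hamiltonian, respectively.

\subsection{An embedded bandit}

Let $W$ be a Brownian motion, and let $\nu^*_\kappa$ be the law of $W(\eta)$, where $\eta$ is the first time that $\tau-\frac\kappa3W(\tau)=1$. This law is standard normal if $\kappa=0$, and an affine image of an inverse Gaussian law otherwise. Wald's identity $\E e^{\beta W(\eta)-\beta^2\eta/2}=1$, valid for $\kappa\beta<3$, shows that its cumulant function satisfies
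\begin{equation}\label{eq:wald}
\psi^*\big(\beta-\tfrac\kappa6\beta^2\big)=\tfrac12\beta^2 .
\end{equation}
Hence $\nu_\kappa^*$ has mean $0$, variance $1$ and third moment $\kappa$. As $|\kappa_k|\le C$, the laws $\nu^*_{\kappa_k}$ satisfy \eqref{eq:tail} with a constant that depends only on $c_0$.

\begin{proposition}\label{prop:embed}
Let $n\ge n_0$ and $\nu_k=\nu^*_{\kappa_k}$ for all $k$. Every policy has the same profile on $\mQ_n$ as some control. For every control there is a policy with $|p-\hat p|_1\le CK\log n/n$ on $\mQ_n$.
\end{proposition}

The proof is in Appendix~\ref{app:embed}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Profiles are nonnegative and sum to $T$, so \eqref{eq:main} is trivial if $n<n_0$ or $m\notin\mQ_n$. Otherwise, exchange $\nu_k$ and $\nu^*_{\kappa_k}$ one arm at a time by Proposition~\ref{prop:three}, in the required direction, and combine with Proposition~\ref{prop:embed}.
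\end{proof}

\section{Discussion}

We have shown that one second-order control problem reproduces the attainable expected allocations of a bandit up to $O(\log n/n)$. The reward laws enter only through their first three moments. Two questions remain.
\begin{itemize}
\item {\bf The logarithm.} The upper bound is $\log n/n$ and the lower bound is $1/n$. We do not know which is the true order in general, and we have not optimized the powers of $K$ and $R$.
\item {\bf Explicit policies.} The matching policy in Theorem~\ref{thm:main} comes from a duality argument. We do not claim the same rate for the policy that applies the HJB feedback directly to the discrete data.
\end{itemize}

\appendix
\section*{Appendices}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

Write $m=\chi(\Delta,-\Delta)$ with $\chi=\pm1$, and let $\mathsf N$ be the standard normal distribution function. A reward of arm $2$, with its sign changed, has the law of a reward of arm $1$. In the control problem, $\eps_2=-\eps_1$ and $\theta_2=-\theta_1$. So for every control, $Y=s_1-s_2$ is a Brownian motion with drift $\theta_1$, and the clock is $\tau-\eps_1Y_\tau$. In both problems it is therefore optimal to play the arm with the larger posterior mean. Part (a) is the model studied by \citet{KK}.

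(a) Let $\chi$ be uniform and $\Delta\le1$. Then $v^0=\Delta\int_0^1H(t)\,dt$ and $V_n=\frac\Delta n\sum_{i=0}^{n-1}H_i$. Here
\[
H(t)=2\mathsf N(\Delta\sqrt t)-1=\sqrt{2t/\pi}\int_0^\Delta e^{-tx^2/2}dx,
\]
and $H_i$ is the expected sign of a sum of $i$ independent signs of mean $h\Delta$. Differentiating the probability of a majority with respect to the mean gives
\[
H_{2j+1}=H_{2j+2}=h(2j+1)\binom{2j}j4^{-j}\int_0^\Delta(1-x^2/n)^j\,dx .
\]
Put $\tau_j=(2j+\frac32)/n$. By Stirling's formula, the factor before the integral is $\sqrt{2\tau_j/\pi}\,(1+O((j+1)^{-2}))$. For $2j<n$ it follows that
\[
H_{2j+1}=H(\tau_j)+O\big(\Delta^3/n+h(j+1)^{-3/2}\big).
\]
Since $|H''(t)|\le Ct^{-3/2}$, also $H(\frac{2j+1}n)+H(\frac{2j+2}n)=2H(\tau_j)+O(h(j+1)^{-3/2})$. Summing in pairs gives $\sum_{i<n}(H_i-H(i/n))=O(\Delta^3+h)$, an unpaired last term contributing $O(1/n)$. As $H$ is concave, the trapezoidal rule underestimates its integral. Thus
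\[
n(v^0-V_n)\ge\Delta\big(\tfrac12H(1)-O(\Delta^3+h)\big),
\]
and $H(1)\ge\Delta/2$ proves the claim.

(b) Let $\chi=\pm1$ with probabilities proportional to $e^{\pm\Delta}$, and regard $\eps=\eps_1$ as a small parameter. Then $\theta_1=(\chi\Delta-\eps\Delta^2)/(1-\eps^2\Delta^2)$. Realize $Y^\eps_\tau=W_\tau+\theta_1\tau$ with the same $W$ and $\chi$ for all $\eps$, and put $Y=Y^0$. The posterior mean of $\theta_1$ is bounded, and it equals
\[
\mu^\eps_\tau=\mu_\tau-\eps\Delta^2+O\big(\eps^2(1+\tau+|W_\tau|)\big),\qquad\mu_\tau=\Delta\tanh\big(\Delta(1+Y_\tau)\big).
\]
We have $v^\eps=\E\int_0^\zeta|\mu_\tau^\eps|\,d\tau$. Also $(\zeta-1)/\eps=Y^\eps_\zeta$ is bounded in $L^2$ and tends to $Y_1$. With $f(\tau)=\E\sign(1+Y_\tau)$, this gives
\[
\frac{dv^\eps}{d\eps}\Big|_{\eps=0}=\E\big[Y_1|\mu_1|\big]-\Delta^2\int_0^1f(\tau)\,d\tau .
\]
The first term is $\E[\chi\Delta Y_1\sign(1+Y_1)]=\Delta^2f(1)+2\Delta\,\E[\chi\mathsf N'(1+\chi\Delta)]$, and the last expectation vanishes by the choice of prior. So the derivative is $\Delta^2(f(1)-\int_0^1f)$. As $\Delta\to0$, $f(\tau)$ tends to the strictly decreasing function $2\mathsf N(\tau^{-1/2})-1$. The derivative is therefore negative for small $\Delta$. Finally, $V_n=v^\eps+O(\log n/n)$ with $\eps=\kappa_1/(3\sqrt n)$, by Corollary~\ref{cor:value}, whose proof does not use this proposition. \qed

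\subsection{Proof of Corollaries~\ref{cor:value} and \ref{cor:beta}}\label{app:cor}

If all $|\eps_km_k|\le\frac12$, then $\theta_k=m_k(1-\eps_k\theta_k)$, so $\E_m[\theta\cdot q(\zeta)]=m\cdot\hat p(m)$. Otherwise $n\le CR^2$, and both quantities are at most $3R\le CR^3/n$ in absolute value. Corollary~\ref{cor:value} now follows from \eqref{eq:main} and $|m\cdot(p-\hat p)|\le R|p-\hat p|_1$.

In Corollary~\ref{cor:beta}, the Beta posterior at the state $(s,q)$ has the form of the prior, with parameters $\alpha=\hat\alpha_k+s_k$ and $\beta=\hat\beta_k+q_k$ in place of $\hat\alpha_k,\hat\beta_k$. These range over a compact subset of $\R\times(0,\infty)$. The density of $m_k$ is proportional to
\[
\exp\Big\{\big(\tfrac12n\beta-1\big)\log(1-h^2x^2)+\alpha\sqrt n\operatorname{artanh}(hx)\Big\}.
\]
For $|x|\le n^{1/4}$ this is $e^{\alpha x-\beta x^2/2}(1+O((1+x^4)/n))$. For large $n$ it is log-concave, so the remaining range contributes less than any power of $1/n$ to its mass and first moment. Hence the posterior $\rho_n$ and the product $\rho_\infty$ of the laws $N(\alpha/\beta,1/\beta)$ satisfy $\int R\,d|\rho_n-\rho_\infty|=O(1/n)$, and likewise $\int R^9d\rho_n=O(1)$. Now $v(t,s,q)=v^0(\rho_\infty,1-t)$, and $|v^0(\rho_n,T)-v^0(\rho_\infty,T)|\le\int R\,d|\rho_n-\rho_\infty|$. Apply Corollary~\ref{cor:value} to $\rho_n$ with $T=1-t$. \qed

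\subsection{Proof of Proposition~\ref{prop:three}}\label{app:three}

Let the bandits differ in arm $1$. Write $\nu,\psi,a$ for its base law, cumulant function and natural parameter in the first bandit, and $\tilde\nu,\tilde\psi,\tilde a$ in the second. Let $\kappa$ be the common third moment. By \eqref{eq:tail}, $\psi$ and $\tilde\psi$ are analytic and bounded on a complex disc that depends only on $c_0$, and both equal $X^2/2+\kappa X^3/6+O(X^4)$. On $\mQ_n$ we therefore have
\begin{equation}\label{eq:a}
|a|\le ChR\le C\sqrt h,\qquad|\psi(a)|\le Ch^2R^2,\qquad na^4\le Ch^2R^4\le C,\qquad|a-\tilde a|\le Ch^3R^3 .
\end{equation}
We write $\omega(f)$ for the integral of $f$ against a measure $\omega$, and $|z|$ for the $\ell^1$ norm on $\R^2$.

\paragraph{Step 1: Duality.}
Encode a policy by the probabilities $\sigma_i(k_1,\dots,k_i;\xi_1,\dots,\xi_{i-1})\in[0,1]$ that it chooses $k_1,\dots,k_i$ when fed the rewards $\xi_1,\dots,\xi_{i-1}$. Such families are characterized by $\sigma_0=1$ and $\sum_{k_i}\sigma_i=\sigma_{i-1}$. They form a convex, weak$^*$ compact subset of a product of spaces $L^\infty(\nu_{k_1}\otimes\dots\otimes\nu_{k_{i-1}})$. Each $p_k(m)$ is a continuous linear functional on this set, because likelihood ratios are integrable. So the set of profiles is convex, and compact under pointwise convergence. By the finite intersection property, it suffices to find $p$ for a finite set of environments in $\mQ_n$.

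On such a set, the minimax theorem gives
\[
\min_p\max_mR(m)^{-8}|\tilde p(m)-p(m)|_1=\max_{\rho,r}\min_p\rho\big(r\cdot(\tilde p-p)\big),
\]
where $\rho$ ranges over nonnegative measures with $\rho(R^8)\le1$, and $r$ over functions with values in $[-1,1]^K$. Fix such $\rho\ne0$ and $r$. It remains to prove
\begin{equation}\label{eq:goal}
\rho(r\cdot\tilde p)\le V+CKh^2\log n,\qquad V:=\max_p\rho(r\cdot p).
\end{equation}
Note that $V$ is the Bayes value of the first bandit when a pull of arm $k$ pays $h^2r_k(m)$.

\paragraph{Step 2: Removing the horizon constraint.}
We extend this value to every real remaining time $t$, by a penalty of augmented Lagrangian type. For $\bar r\in[-1,1]^K$, $1\le j\le K$ and $d\ge0$, let
\[
\gamma_{j,d}(\bar r,t)=t(\bar r_j-d)-\tfrac12\sum_k(\bar r_k-\bar r_j+d)_+^2-t^2,\qquad\gamma=\max_{j,d}\gamma_{j,d}.
\]
With $r^*=\max_k\bar r_k$, this says $\gamma=\max_{c\le r^*}\{tc-\frac12\sum_k(\bar r_k-c)_+^2\}-t^2$. For $t\ge0$ we may take $c=r^*$, so $\gamma=tr^*-t^2$. For $t<0$ the maximizer satisfies $\sum_k(\bar r_k-c)_+=|t|$. In both cases the maximum is attained with $d=r^*-c\le|t|$.

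For $t\le0$ the constraint $c\le r^*$ can be dropped, so $\gamma(\cdot,t)$ is concave. Using at time $t\le0$ the maximizer $c$ for time $t-h^2$ gives
\begin{equation}\label{eq:gam}
\gamma(\bar r,t)-\gamma(\bar r,t-h^2)\ge h^2(c+2|t|+h^2)\ge h^2r^* .
\end{equation}

For a nonzero measure $\omega$ on our finite set, put $\omega^{k,\xi}=e^{a_k\xi-\psi_k(a_k)}\omega$ and
\[
\Gamma(\omega,t)=\omega(1)\,\gamma\Big(\frac{\omega(r)}{\omega(1)},t\Big),\qquad
\mathcal B_kf(\omega,t)=h^2\omega(r_k)+\int f(\omega^{k,\xi},t-h^2)\,\nu_k(d\xi).
\]
All laws here are those of the first bandit. Define $b=\Gamma$ for $t\le0$, and recursively $b=\max\{\Gamma,\max_k\mathcal B_kb\}$ for $t>0$. For $t\le0$, Jensen's inequality and \eqref{eq:gam} give $\mathcal B_k\Gamma\le\Gamma$. Therefore
\begin{equation}\label{eq:super}
b\ge\Gamma\quad\text{and}\quad b\ge\mathcal B_kb\qquad\text{for all }t\in\R\text{ and all }k .
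\end{equation}
Also $b(\omega,0)=0$, and $\Gamma(\omega,t)\le t\max_k\omega(r_k)$ for $t\ge0$. Backward induction gives $b(\rho,T)\le V$.

Call a \emph{plan} a rule that makes a bounded number of adaptive pulls, stops, and names a pair $(j,d)$. Its observations are drawn from the base laws. It collects the running payoffs in $\mathcal B_k$, and at the end it collects $\Gamma$ with $\gamma_{j,d}$ in place of $\gamma$. By \eqref{eq:super}, no plan earns more than $b(\omega,t)$. By construction, some plan with at most $\lceil nt_+\rceil$ pulls and $d\le\max(|t|,h^2)$ earns exactly $b(\omega,t)$.

\paragraph{Step 3: Regularity in the state of arm 1.}
Let $e=(\omega,N_2,\dots,N_K)$ describe the other arms, where $\sum_{k\ge2}N_k\le\ell$. In use, $\omega$ will be $\rho$ times their likelihood ratio. For $z=(x,y)\in\R^2$, put $\omega_z=\exp(ax-y\psi(a))\,\omega$ and
\begin{align*}
u(z;e)&=b\Big(\omega_z,\;T-h^2y-h^2\sum_{k\ge2}N_k\Big)+h^2\omega_z\Big(yr_1+\sum_{k\ge2}N_kr_k\Big),\\
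G(z;e)&=K(1+h^4y^2)\,\omega_z(R^4).
\end{align*}
So $x$ and $y$ are the unscaled cumulative reward and number of pulls of arm $1$. We often omit $e$. Let $Pf(x,y)=\int f(x+\xi,y+1)\,\nu(d\xi)$. Let $e^{k,\xi}$ be $e$ with $\omega$ replaced by $\omega^{k,\xi}$ and $N_k$ by $N_k+1$. Then \eqref{eq:super} becomes
\begin{equation}\label{eq:usuper}
Pu\le u,\qquad\int u(z;e^{k,\xi})\,\nu_k(d\xi)\le u(z;e)\quad(k\ge2).
\end{equation}
By \eqref{eq:a}, the envelope $G$ varies slowly:
\begin{equation}\label{eq:G}
G(z+z')\le\exp(C\sqrt h\,|z'|)\,G(z).
\end{equation}

\begin{lemma}\label{lem:reg}
The function $u$ is locally Lipschitz and locally semiconvex in $z$, with
\[
|u|\le CG,\qquad|u_y|\le Ch^2G,\qquad D^2u\ge-CG\diag(h^2,h^4).
\]
For every $(x,y)$, the measure $u_{xx}(\cdot,y)$ has total variation at most $Ch^2G(x,y)$ on $[x-1,x+1]$.
\end{lemma}

\begin{proof}
Fix $z_0=(x_0,y_0)$ and let $M=3+h^2|y_0|$. On the unit ball around $z_0$, Step 2 expresses $u$ as a supremum over the plans with at most $\lceil nM\rceil$ pulls and $d\le M$. The law of a plan's observations and choices does not depend on $z$. Let $\omega'$ be $\omega_z$ times the likelihood ratio of those observations, let $N'_k$ count the plan's pulls, and let $t'$ be the time left when it stops. Since the likelihood ratio is a martingale, the plan contributes
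\[
\E\Big[\omega'(1)\,\gamma_{j,d}\Big(\frac{\omega'(r)}{\omega'(1)},t'\Big)+h^2\omega'\Big(yr_1+\sum_{k\ge2}N_kr_k+\sum_kN_k'r_k\Big)\Big].
\]
Differentiate in the variables $(hx,h^2y)$. The time $t'$ is affine in them, and $|t'|\le3M$. By \eqref{eq:a}, the derivatives of order $i\le2$ of $\omega'(1)$ and $\omega'(r_k)$ are bounded by $C\omega'(R^{2i})$. The function $\gamma_{j,d}$ is $C^{1,1}$. On the relevant range, it and its first two differentials are bounded by $CKM^2$ with respect to the $\ell^\infty$ norm. Using $\omega'(R^2)^2\le\omega'(1)\,\omega'(R^4)$, we see that the integrand and its first two derivatives are bounded by $CKM^2\omega'(R^4)$. The expectation of this bound is at most $CG(z_0)$. A supremum preserves bounds, Lipschitz constants and lower Hessian bounds. This proves the three displayed estimates.

Next, $Pu\le u$ and the bound on $u_y$ give $\E u(x+\xi,y)-u(x,y)\le Ch^2G(x,y)$ for $\xi\sim\nu$. As $\E\xi=0$, the left side equals
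\[
\int\varpi(x'-x)\,u_{xx}(dx',y),\qquad\varpi(x)=\tfrac12\big(\E|\xi-x|-|x|\big)\ge0 .
\]
The kernel $\varpi$ decays exponentially, and the negative part of $u_{xx}$ has density at most $Ch^2G$. Hence $\int\varpi(x'-x)\,|u_{xx}|(dx',y)\le Ch^2G(x,y)$. Finally, $\E|\xi|\ge1/C$ by \eqref{eq:tail} and $\E\xi^2=1$, so $\varpi\ge1/C$ on an interval $[-1/C,1/C]$. Cover $[x-1,x+1]$ by translates of this interval.
\end{proof}

\paragraph{Step 4: Mollification.}
Let $J=\lceil2\log_2n\rceil$, so that $2^{-J}\le h^4$. Let $L\ge1$ be a constant that will be fixed in Step 5 and depends only on $c_0$. Let $\varphi$ be the $2J$-fold convolution of the Laplace density $(2L)^{-1}e^{-|x|/L}$, and put $\phi(x,y)=\varphi(x)\varphi(y)$. Placing each derivative on a different factor gives
\begin{equation}\label{eq:bern}
|\partial^\alpha\phi|\le L^{-|\alpha|}\phi\qquad(|\alpha|\le2J).
\end{equation}
If $U$ has density $\varphi$, then $\E U^4\le CJ^2$, and $\E e^{C\sqrt h|U|}\le2(1-C^2L^2h)^{-2J}\le3$ for $n\ge n_0$. In particular $\phi*G\le CG$. Define
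\[
w=\phi*u,\qquad f=w-Pw=\phi*(u-Pu),\qquad g=\phi*|u_{yy}|,
\]
where $|u_{yy}|$ is the total variation measure. The function $w$ inherits \eqref{eq:usuper}. Both $f$ and $g$ are mollifications of nonnegative measures, so \eqref{eq:bern} gives, for $|\alpha|\le2J$,
\begin{equation}\label{eq:der}
|\partial^\alpha w|\le CL^{-|\alpha|}G,\qquad|\partial^\alpha f|\le L^{-|\alpha|}f,\qquad|\partial^\alpha w_{yy}|\le L^{-|\alpha|}g,\qquad g(z+z')\ge e^{-|z'|}g(z).
\end{equation}
Lemma~\ref{lem:reg} gives
\begin{equation}\label{eq:hess}
D^2w\ge-CG\diag(h^2,h^4),\qquad|w_{xx}|\le Ch^2G,\qquad g\le w_{yy}+Ch^4G\le Ch^2G .
\end{equation}
For the second bound we used that $\varphi$ varies by a bounded factor on unit intervals. For the third we used $|u_{yy}|\le u_{yy}+Ch^4G$ and $|w_{yy}|\le\phi*|u_y|$. Moreover,
\begin{equation}\label{eq:close}
|w-u|\le CJh^2G .
\end{equation}
Indeed, a shift by $U'$ in $y$ changes $u$ by at most $Ch^2|U'|e^{C\sqrt h|U'|}G$. In $x$ the kernel is even, and the last part of Lemma~\ref{lem:reg} gives
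\[
|u(x+U,y)+u(x-U,y)-2u(x,y)|\le Ch^2|U|(1+|U|)\,e^{C\sqrt h|U|}G(x,y).
\]
Taking expectations and using the Cauchy--Schwarz inequality proves \eqref{eq:close}.

\paragraph{Step 5: The error of one pull.}
For $\lambda\in[\frac12,\frac32]$, define a resized pull of the second bandit by
\[
Q_\lambda w(x,y)=\int w\big(x+\lambda\xi,\;y+\lambda^2+c_\lambda\xi\big)\,\tilde\nu(d\xi),\qquad c_\lambda=\tfrac13\kappa\lambda(\lambda-1).
\]
For $\lambda=1$ this is an actual pull. The coefficient $c_\lambda$ is chosen so that
\begin{equation}\label{eq:disp}
\tilde\psi\big(\lambda X-c_\lambda\psi(X)\big)-\lambda^2\psi(X)=O(X^4).
\end{equation}
Indeed, the quadratic terms cancel, and the cubic coefficient is $-\frac12\lambda c_\lambda+\frac16\kappa\lambda^2(\lambda-1)=0$.

\begin{lemma}\label{lem:step}
If $L$ is large enough, then $Q_\lambda w-w\le C(g+h^4G)$ for all $\lambda\in[\frac12,\frac32]$.
\end{lemma}

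\begin{proof}
Let the complex variables $(X,Y)$ stand for $\partial=(\partial_x,\partial_y)$. The symbols of $P-I$ and $Q_\lambda-I$ are
\[
F=\exp\big(Y+\psi(X)\big)-1,\qquad F_\lambda=\exp\big(\lambda^2Y+\tilde\psi(\lambda X+c_\lambda Y)\big)-1 .
\]
By \eqref{eq:disp}, $B_\lambda(X)=F_\lambda(X,-\psi(X))/\psi(X)^2$ is analytic near $0$. The function $F_\lambda-B_\lambda Y^2$ vanishes where $Y+\psi(X)=0$. In the local coordinates $(X,Y+\psi(X))$ it is therefore divisible by $F$:
\begin{equation}\label{eq:div}
F_\lambda=A_\lambda F+B_\lambda Y^2 .
\end{equation}
Differentiating in $Y$ at the origin gives $A_\lambda(0,0)=\lambda^2\ge\frac14$.

By the Schwarz lemma, all these functions are bounded by $C$ on a polydisc that depends only on $c_0$. So there is $\delta=\delta(c_0)>0$ such that the norm $\|A\|=\sum_\alpha|A_\alpha|\delta^{|\alpha|}$, formed from Taylor coefficients, is at most $C$ for $F,F_\lambda,A_\lambda,B_\lambda$. Decreasing $\delta$, we also have $\E e^{2\delta|Z|}\le C$ when $Z$ is a step of $P$ or of $Q_\lambda$. Fix $L\ge1$ with
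\[
\delta L\ge\max\big\{2,\;4\sup\|A_\lambda\|\big\},
\]
the supremum being over $\lambda$ and all admissible pairs of base laws.

Let $[A]$ be the Taylor polynomial of $A$ of degree less than $J$. For $|\alpha|<J$, Taylor's theorem with \eqref{eq:G} and \eqref{eq:der} gives
\[
\big|\big(P-I-[F](\partial)\big)\partial^\alpha w\big|\le CL^{-|\alpha|-J}\,\E\Big[\frac{|Z|^J}{J!}e^{C\sqrt h|Z|}\Big]G\le CL^{-|\alpha|}2^{-J}G .
\]
The same holds for $Q_\lambda$ and $F_\lambda$. By \eqref{eq:div}, the polynomial $[F_\lambda]-[A_\lambda][F]-[B_\lambda]Y^2$ contains only monomials of degrees between $J$ and $2J$, and its norm is at most $C$. Applied to $w$, it gives at most $C2^{-J}G$ in absolute value. Combining these estimates,
\[
Q_\lambda w-w\le-[A_\lambda](\partial)f+[B_\lambda](\partial)w_{yy}+Ch^4G .
\]
By \eqref{eq:der}, $[A_\lambda](\partial)f\ge(\lambda^2-\|A_\lambda\|/(\delta L))f\ge0$ and $|[B_\lambda](\partial)w_{yy}|\le\|B_\lambda\|\,g$.
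\end{proof}

\paragraph{Step 6: A maximum principle in the step size.}
Run a policy with profile $\tilde p$, drawing all rewards from the base laws of the second bandit. Let $N$ be its number of pulls of arm $1$, and $S_i$ the sum of the first $i$ rewards of that arm. Let $e_0=(\rho,0,\dots,0)$. For $1\le j\le n$, let $e_j$ be the state of the other arms just after the $j$-th pull of arm $1$, or after round $\ell$ if $N<j$. Put
\[
Z_i(\lambda)=(\lambda S_i,\;\lambda^2i+c_\lambda S_i),\qquad\Phi_j(\lambda)=\E\,w\big(Z_{N\wedge j}(\lambda);e_j\big).
\]
The policy does not depend on $\lambda$, and $\Phi_0=w(0;e_0)$ is constant. In the rest of this step $j\ge1$, $i=N\wedge j$, and $w,g,G$ are evaluated at $(Z_i(\lambda);e_j)$.

We first show that
\begin{equation}\label{eq:mom}
\E\big[G\,(1+S_i^2/j)\big]\le CK .
\end{equation}
The factor $1+h^4y^2$ in $G$ is at most $C(1+S_i^2/j)$. For a given $m$, the weight of arm $1$ is $\exp(a_\lambda S_i-i\lambda^2\psi(a))$, where $a_\lambda=\lambda a-c_\lambda\psi(a)$. By \eqref{eq:a} and \eqref{eq:disp}, this is at most $C\exp(a_\lambda S_i-i\tilde\psi(a_\lambda))$. Together with the weights of the other arms, the last exponential is a likelihood ratio at a bounded stopping time. Under the corresponding law, the increments of $S$ are independent, with mean $O(hR)$ and bounded fourth moment. Doob's inequality bounds the expectation of $\max_{i'\le j}S_{i'}^4$ by $C(j^2+j^4h^4R^4)\le Cj^2R^4$. So the left side of \eqref{eq:mom} is at most $CK\rho(R^8)\le CK$.

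Pulls of the other arms do not increase $w$ in conditional expectation, by \eqref{eq:usuper}. The $j$-th pull of arm $1$ occurs exactly when $N\ge j$, and Lemma~\ref{lem:step} applies to it. Also $g+h^4G\le CQ_\lambda(g+h^4G)$ pointwise, by \eqref{eq:G} and the last bound in \eqref{eq:der}. So its error can be evaluated after the pull:
\begin{equation}\label{eq:inc}
\Phi_j-\Phi_{j-1}\le C\,\E[g;\,N\ge j]+CKh^4 .
\end{equation}
Since $g\le Ch^2G$, summing gives the rough bound
\begin{equation}\label{eq:rough}
\Phi_j(\lambda)-\Phi_0\le C_1Kh^2j .
\end{equation}

Now differentiate twice in $\lambda$. This is allowed under the expectation, by \eqref{eq:tail}, \eqref{eq:G} and \eqref{eq:der}. We have $Z_i'=(S_i,\beta)$ with $\beta=2\lambda i+c'_\lambda S_i$, and $Z_i''=(0,2i+c''_\lambda S_i)$. By \eqref{eq:hess}, for a large $C$ the matrix $H=D^2w+CG\diag(h^2,h^4)$ is positive semidefinite, with $H_{yy}\ge g$ and $H_{xx}\le C'h^2G$. Positive semidefiniteness implies
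\[
Z_i'\cdot HZ_i'\ge\tfrac12\beta^2H_{yy}-S_i^2H_{xx}.
\]
Using also $|w_y|\le Ch^2G$ and $h^2\beta^2\le C(j+S_i^2)$, we get from \eqref{eq:mom}
\[
\Phi_j''\ge\tfrac12\E[\beta^2g]-Ch^2\,\E\big[G\,(j+S_i^2)\big]\ge\tfrac12\E[\beta^2g]-CKh^2j .
\]
On $\{N\ge j\}$ we have $j\le2\lambda j=\beta-c'_\lambda S_i$, so $j^2g\le2\beta^2g+Ch^2S_i^2G$. Hence
\[
j^2\,\E[g;\,N\ge j]\le4\Phi_j''+CKh^2j .
\]
Inserting this into \eqref{eq:inc}, and using $h^2\le1/j$, yields the parabolic inequality
\begin{equation}\label{eq:para}
\Phi_j-\Phi_{j-1}\le\frac{C_2}{j^2}\,\Phi_j''+\frac{C_3Kh^2}j ,
\end{equation}
with fixed positive constants $C_2,C_3$.

Let $A=8C_1C_2+C_3+1$, and consider the barrier
\[
\Psi_j(\lambda)=\Phi_0+Kh^2\Big(4C_1j(\lambda-1)^2+A\sum_{l=1}^j\frac1l\Big).
\]
Suppose that $\Phi-\Psi$ has a positive maximum over $\{0,\dots,n\}\times[\frac12,\frac32]$, attained at $(j,\lambda)$. Then $j\ge1$, and $\lambda$ is an interior point by \eqref{eq:rough}. At this point,
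\[
\Phi_j''\le8C_1Kh^2j,\qquad\Phi_j-\Phi_{j-1}\ge\Psi_j-\Psi_{j-1}\ge AKh^2/j .
\]
This contradicts \eqref{eq:para}. So $\Phi\le\Psi$, and in particular
\begin{equation}\label{eq:mp}
\Phi_n(1)\le\Phi_0+CKh^2\log n .
\end{equation}

\paragraph{Step 7: Conclusion.}
By \eqref{eq:close} and \eqref{eq:mom}, we may replace $w$ by $u$ on both sides of \eqref{eq:mp}, at a cost $CKh^2\log n$. On the right, $u(0;e_0)=b(\rho,T)\le V$. On the left, $(Z_N(1);e_n)$ is the state after round $\ell$, where no time remains and $b$ vanishes. With $N_1=N$, and $\Lambda(m)$ the likelihood ratio of the other arms, we obtain
\[
\int\E\Big[\Lambda\,e^{aS_N-N\psi(a)}\;h^2\sum_kN_kr_k\Big]d\rho\le V+CKh^2\log n .
\]
The left side would be $\rho(r\cdot\tilde p)$ if $(a,\psi)$ were $(\tilde a,\tilde\psi)$. Note that $|h^2\sum_kN_kr_k|\le1$. By \eqref{eq:a}, replacing $\psi(a)$ by $\tilde\psi(a)$ changes the weight by a factor $1+O(h^2R^4)$, and makes it a likelihood ratio. The laws of the history under the parameters $a$ and $\tilde a$ have relative entropy at most $Cn(a-\tilde a)^2$. By Pinsker's inequality, replacing $a$ by $\tilde a$ then costs at most $Ch^2R^3$. The total change is at most $Ch^2\rho(R^4)\le Ch^2$. This proves \eqref{eq:goal}. \qed

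\subsection{Proof of Proposition~\ref{prop:embed}}\label{app:embed}

By Brownian scaling, if $\eta$ is the first time that $\tau-\eps_kW(\tau)=h^2$, then $\xi=W(\eta)/h$ has law $\nu^*_{\kappa_k}$. Apply \eqref{eq:wald} with $\beta=h\theta_k$. Differentiating it shows that the natural parameter $\beta-\kappa_k\beta^2/6$ has mean $h\theta_k/(1-\eps_k\theta_k)=hm_k$, so this parameter is $a_k(m)$. Since $\eta=h^2(1+\kappa_k\xi/3)$, we get
\begin{equation}\label{eq:lik}
\exp\big(\theta_kW(\eta)-\tfrac12\theta_k^2\eta\big)=\exp\big(a_k\xi-\psi_k(a_k)\big),\qquad m\in\mQ_n .
\end{equation}

\paragraph{From a policy to a control.}
Implement each pull of arm $k$ by playing that arm until $t_k$ has increased by $h^2$. Report the increment of $s_k/h$ as the reward. The last pull ends at $\zeta$, and $t_k(\zeta)=h^2N_k$. By \eqref{eq:lik} the likelihood ratios agree, and so do the profiles.

\paragraph{From a control to a policy.}
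If $\ell<K$, any policy will do, because then $|p-\hat p|_1\le2K/n$. Let $\ell\ge K$. The policy will stay one pull ahead of the control on each arm. This resembles the buffering used for delayed feedback by \citet{JGS}.

Make $\pi$ uniform after $\zeta$, so that every $q_k$ tends to infinity. Knight's theorem \citep[Theorem~V.1.9]{RY} states that continuous local martingales started at $0$, with zero covariations and infinite total quadratic variations, become independent Brownian motions when each is run in its own quadratic variation. Thus $s_k=W_k(q_k)$ with independent Brownian motions $W_k$ under $\P$. For a finite stopping time $\sigma$, apply the theorem to $s(\sigma+\cdot)-s(\sigma)$, conditionally on an arbitrary event of $\mathcal F_\sigma$. It follows that the shifted paths
\[
W_k^\sigma=W_k(q_k(\sigma)+\cdot)-W_k(q_k(\sigma)),\qquad1\le k\le K,
\]
are independent Brownian motions, independent of $\mathcal F_\sigma$.

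Let $\eta_{k,j}$ be the first time that $\tau-\eps_kW_k(\tau)=jh^2$. Request the $j$-th pull of arm $k$ when $t_k$ first equals $(j-1)h^2$, and assign it the reward $(W_k(\eta_{k,j})-W_k(\eta_{k,j-1}))/h$. List the requests in order of time, breaking ties by the index of the arm, and keep the first $\ell$.

Suppose that a request for arm $k$ is made at time $\sigma$. Its reward is a function of $W_k^\sigma$. The arms requested so far and all earlier rewards are determined by $\mathcal F_\sigma$ and the paths $W_l^\sigma$, $l\ne k$. Given these, the reward therefore has law $\nu_k$. So the list has the law, under the base laws, of the history of a randomized policy: the one that draws each arm from its conditional law given the preceding history.

Now let $\sigma$ be the time of the $\ell$-th request, and let $N_k$ count the kept requests for arm $k$. The $N_k$ are $\mathcal F_\sigma$-measurable. Let $\bar t_k$ be the running maximum of $t_k$. By time $\zeta$ there have been $\sum_k(\lfloor n\bar t_k(\zeta)\rfloor+1)>\ell$ requests, so $\sigma\le\zeta$. Also $\eta_{k,N_k}\ge q_k(\sigma)$, since otherwise a further request for arm $k$ would have preceded $\sigma$. By \eqref{eq:lik}, the likelihood ratio of the history is
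\[
\prod_k\exp\big(\theta_kW_k(\eta_{k,N_k})-\tfrac12\theta_k^2\eta_{k,N_k}\big).
\]
By Wald's identity for each $W_k^\sigma$, its conditional expectation given $\mathcal F_\sigma$ is $\Lambda_\sigma^m$. Hence the profile of the policy is $p_k(m)=h^2\E_mN_k$, with $\E_m$ taken in the control problem.

Let $O_k=\bar t_k-t_k$. The numbers $h^2N_k-t_k(\zeta)$ sum to zero, and each is at most $O_k(\zeta)+h^2$. Therefore
\[
|p(m)-\hat p(m)|_1\le2Kh^2+2\sum_k\E_mO_k(\zeta).
\]
Choose $\beta=n/C$ with $\beta\eps_k^2\le1$ for all $k$, and let $f(x)=e^{\beta x}-\beta x$. Since $f'(0)=0$, the increase of $\bar t_k$ does not contribute to It\^o's formula for $f(O_k)$. With $d=1-\eps_k\theta_k\ge\frac23$, the drift of $f(O_k)$ under $\P_m$ is
\[
\pi_k\Big(-d\beta\big(e^{\beta O_k}-1\big)+\tfrac12\eps_k^2\beta^2e^{\beta O_k}\Big)\le\tfrac12\beta .
\]
Localization and $\E_m\zeta\le\frac32$ give $\E_mf(O_k(\zeta))\le1+\beta$. As $f(x)\ge\frac12e^{\beta x}$, Jensen's inequality gives $\E_mO_k(\zeta)\le\beta^{-1}\log(2+2\beta)\le C\log n/n$. \qed

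\end{document}
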